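# The Best Convergence Order of Classical Sparse Grids in Stochastic Two-Stage Linear Optimization with Uniform Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast classical sparse grids can converge on two-stage linear programs whose right-hand side depends linearly on a uniform random vector in a $d$-dimensional cube. "Classical" means Smolyak's construction from one sequence of univariate rules, used in every coordinate, with $O(2^l)$ nodes and first order accuracy at level $l$. S. Chen (2011) asserted first order convergence of the objective function, uniformly in the first stage decision, in every dimension. We prove that for $d\ge4$ the best order such a grid can guarantee is exactly

$$\frac12+\frac1{2\lfloor d/2\rfloor}.$$

One explicit problem with a single recourse constraint limits all these grids, and one grid attains the order on all problems. Up to logarithms, first order is guaranteed by every classical grid if $d=2$, by some if $d=3$, and by none if $d\ge4$. For Clenshaw–Curtis and Gauss–Legendre grids with $d\ge3$, the guaranteed order is at most $1/3+5/(3d)$, which is below the Monte Carlo order when $d\ge11$.

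**Keywords:** Stochastic Optimization, Scenario Generation, Sparse Grids, Lower Bounds, Generating Functions

## 1. Introduction

A two-stage linear program chooses a decision $x$ before a random vector $\xi$ is observed, and pays for a correction $y$ afterwards:

$$\min_{x\in X}\ c^Tx+\int_{\mathbb I^d}\rho(x,\xi)\,d\xi,\qquad \rho(x,\xi)=\min\{q^Ty:\ Qy=H\xi+Tx,\ y\ge0\}.\tag{1}$$

Here $\mathbb I=[-\frac12,\frac12]$, the set $X$ is a nonempty polytope, and $\rho$ is finite on $X\times\mathbb I^d$. We write $\lambda$ for Lebesgue measure on $\mathbb I$ and identify measures with functionals.

The sparse grid method of Smolyak [1] starts from quadrature rules $U_0,U_1,\dots$ on $\mathbb I$. With $\Delta_0=U_0$ and $\Delta_l=U_l-U_{l-1}$, it replaces the integral in (1) by

$$A_n=\sum_{l\in\mathbb N_0^d,\ |l|\le n}\Delta_{l_1}\otimes\cdots\otimes\Delta_{l_d},\qquad |l|=l_1+\dots+l_d .$$

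Let $K=K_n$ be the number of scenarios, that is, of distinct nodes of $A_n$. The *uniform error* is

$$\varepsilon_n=\sup_{x\in X}\bigl|(A_n-\lambda^d)\rho(x,\cdot)\bigr|.$$

It bounds the error in the optimal value. The *order* of an error sequence is the supremum of those $\alpha$ for which it is $O(K_n^{-\alpha})$. Thus "order at most $\alpha$" means that, for each $\epsilon>0$, the error exceeds $K_n^{-\alpha-\epsilon}$ for infinitely many $n$.

For integrands with square integrable mixed first derivatives, the error is $O((\log K)^{2(d-1)}/K)$ [2]. Recourse functions have kinks and generally lack these derivatives. Chen [3, Theorems 3.1 and 3.2] states that the same bound nevertheless holds for the uniform error and for the optimal value. The proof has a gap, identified in Appendix A. We ask how much of the statement can be saved by choosing the univariate rules as well as possible.

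Several earlier results bear on this question. Heitsch, Leövey and Römisch [4] explain nearly first order behaviour of quasi-Monte Carlo methods for problems of small effective dimension. Fuchs and Garcke [5] observed numerically that sparse grid quadrature of a function with a kink has order one for $d=2$ and deteriorates badly for $d=4$. On the whole class of bounded convex functions, the best deterministic order is $2/d$ [6].

The closest theory concerns the kinks $|a\cdot\xi-x|$ with all normalized slopes and offsets. In its spherical form, the best order of a $K$-point positive rule is $1/2+3/(2d)$. The lower bound is due to Bourgain, Lindenstrauss and Milman [7], and the matching upper bounds to Matoušek [8] and Siegel [9]. The lower bounds in [6,7] allow the hard integrand, including its slopes, to change with the rule and with $K$. For sparse grids specifically, a logarithmic loss is known in classes of mixed smoothness [10]. A polynomial loss, inherited from the univariate rule, is known for Gauss–Hermite grids [11].

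Our main example is a single problem. For $2s\le d$ let

$$S_s(\xi)=\xi_1+\dots+\xi_s-\xi_{s+1}-\dots-\xi_{2s},$$

and consider

$$\rho(x,\xi)=\min\{y^++y^-:\ y^+-y^-=S_s(\xi)-x,\ y^\pm\ge0\}=|S_s(\xi)-x|,\qquad X=[-s,s].\tag{2}$$

Put

$$\alpha_d=\frac12+\frac1{2\lfloor d/2\rfloor},\qquad \beta_d=\frac13+\frac5{3d}.$$

We call $(U_l)$ *admissible* if it has $O(2^l)$ nodes, integrates constants exactly, and has first order accuracy in one variable. *Regular* sequences satisfy two further standard univariate bounds. Section 2 gives the definitions. Nestedness and positive weights are not required. Our results are as follows.

1. For $d\ge4$, every admissible grid has uniform order at most $\alpha_d$ on (2) with $s=\lfloor d/2\rfloor$ (Theorem 4.1). Note that $\alpha_d<1/2+3/(2d)$ for all these $d$.
2. One regular sequence attains order at least $\alpha_d$ on every problem (1), for every $d\ge2$ (Theorem 4.2). For $d=2$, every admissible sequence has the rate stated in [3] (Theorem 4.3).
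3. For every regular grid and $d\ge5$, some fixed problem has an optimal value converging with order at most $\alpha_{d-1}<1$. This is sharp for odd $d$ (Theorem 4.4).
4. For Clenshaw–Curtis and Gauss–Legendre grids with doubling node counts and $d\ge3$, some fixed problem has uniform order at most $\beta_d$ (Theorem 5.1).

| $d$ | 3 | 4 | 5 | 6 | 10 | 11 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_d$ | 1 | 3/4 | 3/4 | 2/3 | 3/5 | 3/5 | 1/2 |
| $\beta_d$ | 8/9 | 3/4 | 2/3 | 11/18 | 1/2 | 16/33 | 1/3 |

The difficulty in a lower bound for arbitrary rules is that the terms of $A_n$ may cancel. Section 2 overcomes this by summing over all levels with a generating function, which is positive definite on problem (2). Section 3 analyses the rule that attains the bound. Section 4 proves the general theorems, Section 5 treats the two polynomial families, and Section 6 concludes.

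## 2. Generating Function

Each $U_l$ has real weights and nodes in $\mathbb I$. Let $E_l=U_l-\lambda$. We use the following assumptions, with an integer $C_0$ independent of $l$ and of the smooth function $g$.

**A1:** $U_l$ has at most $C_02^l$ nodes, and its weights sum to 1.

**A2:** $|E_lg|\le C_02^{-l}\|g'\|_{L_2(\mathbb I)}$.

**A3:** $|E_lg|\le C_02^{-l}\|g'\|_{L_1(\mathbb I)}$ and $|E_lg|\le C_04^{-l}\|g''\|_{L_\infty(\mathbb I)}$.

The sequence is *admissible* under A1 and A2, and *regular* if A3 also holds. Admissibility is assumed throughout. A2 is the univariate case of the Sobolev estimate on which [3] relies. The trapezoidal, Clenshaw–Curtis and Gauss–Legendre sequences are regular.

By A1, $K_n\le C(n+1)^{d-1}2^n$. The first marginal of $A_n$ is $U_n$. Applying A2 to a sum of bumps that avoids the nodes of $U_n$ shows that $U_n$ has at least $2^n/C$ nodes. Hence $K_n\ge 2^n/C$, and orders may be computed with $2^n$ in place of $K_n$.

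Set $r=2$ for regular sequences and $r=1$ otherwise, and let $R=2^r$. Then

$$|\Delta_lg|\le CR^{-l}\|g\|_{C^r(\mathbb I)}.\tag{3}$$

For $|z|<R$ and $t\in\mathbb R$ we can therefore define

$$G_z=\sum_{l\ge0}z^l\Delta_l=\lambda+(1-z)\sum_{l\ge0}z^lE_l,\qquad \gamma_z(t)=G_z(e^{\mathrm it\,\cdot}).\tag{4}$$

We have $\gamma_z(0)=1$, and $\gamma_z(-t)=\overline{\gamma_z(t)}$ when $z$ is real.

As formal power series, $\sum_nz^nA_n=(1-z)^{-1}G_z^{\otimes d}$. Inserting (4) and comparing coefficients gives

$$A_n-\lambda^d=\sum_{\emptyset\ne u\subseteq\{1,\dots,d\}}\ \sum_{j=0}^{|u|-1}(-1)^j\binom{|u|-1}{j}\sum_{\substack{l\in\mathbb N_0^u\\ |l|=n-j}}\ \bigotimes_{i\in u}E_{l_i}\otimes\bigotimes_{i\notin u}\lambda .\tag{5}$$

Fourier transforms are normalized by $g(v)=\int\hat g(t)e^{\mathrm itv}dt$. We write

$$e_n(a,x)=(A_n-\lambda^d)\,|a\cdot\xi-x|.$$

**Lemma 2.1.** *Let $1<z<\min(R,2^\alpha)$, let $a\in\mathbb R^d$, and let $g$ be a Schwartz function. Suppose that $|e_n(a,x)|\le C_12^{-\alpha n}$ for all $n$ and all $x\in\operatorname{supp}g$. Then*

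$$\Bigl|\int\hat g(t)\prod_{j=1}^d\gamma_z(a_jt)\,dt\Bigr|\le C\bigl(\|g\|_\infty+\|g''\|_1\bigr),$$

*where $C$ depends only on $(U_l),d,C_1,\alpha,z$.*

**Proof.** Let $D_n=A_n-A_{n-1}$, with $A_{-1}=0$. By Fourier inversion, the integral equals $\sum_nz^nD_n[g(a\cdot\xi)]$. Estimate (3) and the rapid decay of $\hat g$ justify interchanging sums and integral. The term $n=0$ is at most $C\|g\|_\infty$ in modulus.

Since $g(v)=\frac12\int g''(x)|v-x|\,dx$, for $n\ge1$ we have

$$|D_n[g(a\cdot\xi)]|=\frac12\Bigl|\int g''(x)\bigl(e_n(a,x)-e_{n-1}(a,x)\bigr)dx\Bigr|\le C2^{-\alpha n}\|g''\|_1 .$$

Multiply by $z^n$ and sum. □

For $s\ge1$ define

$$Z_s=\Bigl\{z\in(1,R):\ \int_{-N}^N|\gamma_z(t)|^{2s}dt=O(N^2)\text{ as }N\to\infty\Bigr\}.$$

We first show that $Z_s$ has few large elements, and then that fast convergence would produce many.

**Lemma 2.2.** *Let $z\in Z_s$ and $s^*=2s/(2s-1)$. For all $N\ge1$ and all Schwartz functions $\varphi$,*

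$$|G_z\varphi|\le C_zN^{1/s}\bigl\|(1+|t|/N)^2\hat\varphi\bigr\|_{s^*}.$$

**Proof.** Splitting into the ranges $|t|\le N$ and $2^jN<|t|\le2^{j+1}N$ gives $\int|\gamma_z|^{2s}(1+|t|/N)^{-4s}dt\le C_zN^2$. Apply Hölder's inequality to $G_z\varphi=\int\hat\varphi\,\gamma_z\,dt$. □

**Proposition 2.1.** *The set $Z_s$ has at most countably many elements larger than $2^{1/2+1/(2s)}$.*

**Proof.** We use the classical bump construction. Given $L\ge1$, divide $\mathbb I$ into $N=2C_02^L$ equal intervals. By A1 we can choose $N/2$ of them whose interiors contain no node of $U_0,\dots,U_{L-1}$. Put a rescaled copy of a fixed smooth bump inside each chosen interval. This gives a function $\varphi_L$, supported in $\mathbb I$, with

$$\lambda\varphi_L=1,\qquad \|\varphi_L^{(k)}\|_\infty\le C_kN^k,\qquad \Delta_l\varphi_L=0\quad(l<L).$$

Define

$$h_L(z)=\sum_{j\ge0}z^j\Delta_{L+j}\varphi_L,\qquad\text{so that}\qquad G_z\varphi_L=z^Lh_L(z).$$

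By (3), the $j$th coefficient is at most $CR^{-j}$ in modulus, uniformly in $L$. The functions $h_L$ are thus analytic and locally uniformly bounded in $|z|<R$. Moreover, $h_L(1)=\lim_lU_l\varphi_L=1$.

Plancherel's theorem gives $\|(1+|t|/N)^3\hat\varphi_L\|_2\le C$. Since $1/s^*-1/2=1/2-1/(2s)$, Hölder's inequality yields

$$\bigl\|(1+|t|/N)^2\hat\varphi_L\bigr\|_{s^*}\le CN^{1/2-1/(2s)}.$$

For $z\in Z_s$, Lemma 2.2 now gives $|h_L(z)|\le C_z(2^{1/2+1/(2s)}/z)^L$.

If the proposition were false, $h_L$ would tend to zero on an uncountable set. Such a set has an accumulation point inside the disc. Vitali's theorem would force $h_L\to0$ throughout the disc, contradicting $h_L(1)=1$. □

Fix $\psi\in C_c^\infty(-1,1)$ with $\hat\psi\ge0$ everywhere and $\hat\psi\ge1$ on $[-1,1]$. A multiple of the self-convolution of an even nonnegative bump in $(-\frac12,\frac12)$ will do.

**Proposition 2.2.** *Let $2s\le d$. If the uniform error for (2) is $O(2^{-\alpha n})$, then $(1,\min(R,2^\alpha))\subseteq Z_s$.*

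**Proof.** Let $a$ be the coefficient vector of $S_s$. For real $z$,

$$\prod_j\gamma_z(a_jt)=|\gamma_z(t)|^{2s}.$$

Lemma 2.1 with $g(v)=\psi(Nv)$, $N\ge1$, gives $N^{-1}\int\hat\psi(t/N)|\gamma_z(t)|^{2s}dt\le CN$. The properties of $\hat\psi$ finish the proof. □

With one more coordinate, information about individual integrands suffices. Put

$$f_{b,\tau}(\xi)=|S_s(\xi)+b(\xi_{2s+1}-\tau)|,\qquad (b,\tau)\in(1,2)\times(-\tfrac12,\tfrac12).\tag{6}$$

Recall that a set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. Residual sets are dense by Baire's theorem, although they may have measure zero.

**Proposition 2.3.** *Let $(U_l)$ be regular, $2s+1\le d$ and $0<\alpha\le1$. Suppose that $(A_n-\lambda^d)f_{b,\tau}=O(2^{-\alpha n})$ for a nonmeagre set of pairs $(b,\tau)$. Then $Z_s$ contains all but countably many points of $(1,2^\alpha)$.*

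**Proof.** For each integer $C_1$, the set of pairs whose error is at most $C_12^{-\alpha n}$ for all $n$ is closed. One of these sets must contain a product $V\times W$ of open intervals.

By A2, some $\tau_0\in W$ has nonzero weight in some $U_l$. Applying A3 to narrow bumps gives $|U_l(\{\tau_0\})|\le C2^{-l}$. Hence

$$w(z)=\sum_lz^l\Delta_l(\{\tau_0\})$$

is analytic in $|z|<2$ and not identically zero. Fix $z\in(1,2^\alpha)$ with $w(z)\ne0$.

Choose $0\le\theta\in C_c^\infty(V)$ with integral 1, and let $\Theta(v)=\int\theta(b)e^{\mathrm ibv}db$. Define

$$m(t)=\int\theta(b)e^{-\mathrm itb\tau_0}\gamma_z(bt)\,db=G_z\bigl[\Theta(t(\cdot-\tau_0))\bigr].$$

The function $\Theta(t(\cdot-\tau_0))$ has variation at most $\|\Theta'\|_1$. As $|t|\to\infty$, it tends pointwise to the indicator of $\{\tau_0\}$. By A3, the $l$th term in the series for $m(t)$ is at most $C(z/2)^l$ in modulus. Dominated convergence gives $m(t)\to w(z)$.

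Now apply Lemma 2.1 with $a\cdot\xi=S_s(\xi)+b\xi_{2s+1}$ and $g(v)=\psi(N(v-b\tau_0))$. For large $N$, the support of $g$ lies in $bW$ for all $b\in V$. Averaging against $\theta(b)\,db$ gives

$$\Bigl|\int\hat\psi(t/N)\,|\gamma_z(t)|^{2s}\,m(t)\,dt\Bigr|\le CN^2 .$$

Outside a fixed bounded interval, $\operatorname{Re}(m(t)/w(z))\ge\frac12$. The integral over that interval is $O(1)$. Thus $z\in Z_s$. □

## 3. Stratified Rule

We use Haber's antithetic stratified rule [12]. Random local rules that are exact on affine functions were applied to kinks by Bourgain and Lindenstrauss [13]. Wnuk and Gnewuch [14] study sparse grids built from stratified rules that are independent across coordinates. Here the same realization appears in every coordinate, and this dependence determines the exponent.

Let $\mathcal J_l$ consist of the $2^l$ closed cells of length $2^{-l}$ that subdivide $\mathbb I$. For every cell $J$ of every level, independently choose a uniform point $\omega_J\in J$. Let $\omega_J'$ be its reflection in the midpoint of $J$. Define

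$$U_l=\sum_{J\in\mathcal J_l}\frac{|J|}2\bigl(\delta_{\omega_J}+\delta_{\omega'_J}\bigr),\qquad \nu_J=\frac{|J|}2\bigl(\delta_{\omega_J}+\delta_{\omega'_J}\bigr)-\lambda|_J .\tag{7}$$

Each $\nu_J$ has expectation zero, annihilates affine functions, and has total variation at most $2|J|$. Since $E_l=\sum_{J\in\mathcal J_l}\nu_J$, every realization is regular.

Let $\mathcal F_k(M)$ be the class of functions

$$f(\xi)=\max_{1\le m\le M}(a_m\cdot\xi+b_m)\quad\text{on }\mathbb I^k,\qquad \|a_m\|_\infty\le1 .$$

Fix such an $f$ and a vector $l\in\mathbb N_0^k$, and let $\bar l=\max_il_i$. For a box $B=J_1\times\dots\times J_k$ with $J_i\in\mathcal J_{l_i}$, put

$$Y_B=(\nu_{J_1}\otimes\dots\otimes\nu_{J_k})f,\qquad Y=\sum_BY_B=(E_{l_1}\otimes\dots\otimes E_{l_k})f .$$

Let $Y_B^*$ be the supremum of $|Y_B|$ over all realizations. In the next two lemmas, constants depend only on $k$ and $M$.

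**Lemma 3.1.** *We have*

$$Y_B^*\le 2^k\,2^{-|l|-\bar l}.\tag{8}$$

*If $k\ge2$, $1\le j\le k$, and $l_j'=\min_{i\ne j}l_i$, then for any fixed cells $J_i$, $i\ne j$,*

$$\sum_{J_j\in\mathcal J_{l_j}}Y_B^*\le C\,2^{-|l|-l_j'}.\tag{9}$$

**Proof.** The product measure has total variation at most $2^k2^{-|l|}$. It annihilates every function that is affine in one coordinate on $B$ when the others are held fixed. Freezing a coordinate of level $\bar l$ changes $f$ by at most $2^{-\bar l}$ on $B$. This proves (8).

For a pair $P=\{m,m'\}$ with $a_{m,j}\ne a_{m',j}$, let $\Pi_P$ be the hyperplane where the two affine pieces agree. Set $w_P=|a_{m,j}-a_{m',j}|\,2^{-l_j}$.

On a segment of $B$ in direction $j$, the function $f$ is an affine function plus one hinge for each breakpoint. Each breakpoint lies on $\Pi_P$, where $P$ consists of pieces active to its left and right, and its hinge is bounded by $w_P$. Different breakpoints give different pairs. Combining this with (8),

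$$Y_B^*\le 2^k2^{-|l|}\sum_{P:\ \Pi_P\cap B\ne\emptyset}\min(w_P,2^{-\bar l}).$$

As the other coordinates range over their fixed cells, the $j$th coordinate on $\Pi_P$ ranges over an interval of length at most $2k2^{-l_j'}/|a_{m,j}-a_{m',j}|$. This interval meets at most $2+2k2^{-l_j'}/w_P$ cells of $\mathcal J_{l_j}$. Each pair therefore contributes at most $2^k2^{-|l|}(2\cdot2^{-\bar l}+2k2^{-l_j'})$ to the sum in (9). There are at most $M^2$ pairs, and $\bar l\ge l_j'$. □

Set $\alpha_1=1$, so that $\alpha_k$ is nonincreasing in $k\ge1$.

**Lemma 3.2.** *For every even $p\ge2$,*

$$(\mathbb E\,Y^p)^{1/p}\le Cp^k2^{-\alpha_k|l|}.$$

**Proof.** Expand $Y^p$ as a sum of products $Y_{B_1}\cdots Y_{B_p}$. Each product corresponds to an array of cells with $p$ rows and $k$ columns. If a cell $J$ occurs exactly once in the array, the product is linear in $\nu_J$, and its expectation is zero.

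Sort the remaining arrays by the partition of their $kp$ positions into classes of equal cells. There are at most $(kp)^{kp}$ partitions. Each class has at least two positions, all of the same level.

Fix a partition. Its contribution is at most $\sum\prod_{i=1}^pY^*_{B_i}$, with one freely varying cell for each class. Call a class *internal* if it lies within one row, and *external* otherwise. Let $F_i$ be the sum of $Y^*_{B_i}$ over the internal variables of row $i$. It is a function of the external variables that meet this row.

Every external variable occurs in at least two of the $F_i$. For two or more nonnegative sequences, the sum of their product is at most the product of their $\ell_2$ norms. Applying this to one variable at a time gives

$$\sum\prod_iF_i\le\prod_i\|F_i\|_{\ell_2}.$$

It remains to show that $\|F_i\|_{\ell_2}\le C2^{-\alpha_k|l|}$ for each row.

The partition splits the row into groups. Consider a group of size $\sigma$ and level $m$. The products $\sigma m$ add up to $|l|$ over all groups of the row. When the summand is bounded by a constant, an internal group contributes a factor $2^m$ to the norm, and it has $\sigma\ge2$. An external group contributes $2^{m/2}$. Either factor is at most $2^{\sigma m/2}$. By (8),

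$$\|F_i\|_{\ell_2}\le C2^{-|l|/2-\bar l}.\tag{10}$$

As $\bar l\ge|l|/k$, this settles $k=1$ and all even $k$.

Now let $k\ge3$ be odd, so that $\alpha_k=1/2+1/(k-1)$. Some group has odd size.

*Case 1: some group has size $\sigma\ge3$.* If its level is $m$, its factor is at most $2^m\le2^{\sigma m/2}2^{-m/2}$. So $\bar l$ in (10) improves to $\bar l+m/2$. This suffices, because

$$|l|\le(k-1)\bar l+m\le(k-1)(\bar l+m/2).$$

*Case 2: some group consists of a single position $j$.* This group is external. By (8) and (9), for any values of the other cells,

$$\Bigl(\sum_{J_j}(Y_B^*)^2\Bigr)^{1/2}\le C2^{-|l|-(\bar l+l_j')/2}.$$

Minkowski's inequality lets us take this norm inside the internal sums. The other groups contribute at most $2^{(|l|-l_j)/2}$. With $\mu=(\bar l+l_j+l_j')/2$, this estimate and (10) give

$$\|F_i\|_{\ell_2}\le C2^{-|l|/2-\max(\bar l,\mu)}.$$

Finally,

$$|l|\le(k-2)\bar l+l_j+l_j'=(k-3)\bar l+2\mu\le(k-1)\max(\bar l,\mu).\qquad\square$$

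**Proposition 3.1.** *Almost every realization of (7) has the following property. For all $k,M\ge1$ there is a constant $C$ such that*

$$\sup_{f\in\mathcal F_k(M)}\bigl|(E_{l_1}\otimes\dots\otimes E_{l_k})f\bigr|\le C(|l|+1)^k2^{-\alpha_k|l|}\qquad\text{for all }l\in\mathbb N_0^k .$$

**Proof.** Fix $k$ and $M$. Adding a constant to $f$ does not change $Y$, so assume $\max_mb_m=0$. Any intercept below $-k$ can then be raised to $-k$ without changing $f$ on $\mathbb I^k$.

Round all coefficients towards zero to multiples of $2^{-|l|}$. This changes $f$ by at most $(k+1)2^{-|l|}$, and hence changes $Y$ by at most $2^k(k+1)2^{-|l|}$. That is acceptable because $\alpha_k\le1$. There are at most $(3k2^{|l|})^{M(k+1)}$ rounded functions.

Take $p=2p_0(|l|+1)$ in Lemma 3.2. By Markov's inequality, each rounded function satisfies $|Y|\le eCp^k2^{-\alpha_k|l|}$ except with probability $e^{-p}$. For a large integer $p_0=p_0(k,M)$, these probabilities have a finite sum over all rounded functions and all $l$. By the Borel–Cantelli lemma, almost surely only finitely many $l$ are exceptional. For those, (8) gives $|Y|\le2^k$, which we absorb into $C$. There are only countably many pairs $(k,M)$. □

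## 4. Best Convergence Order

We treat the objective function first.

**Theorem 4.1.** *Let $d\ge4$ and let $(U_l)$ be admissible. The uniform error for problem (2) with $s=\lfloor d/2\rfloor$ has order at most $\alpha_d$. For regular sequences, this also holds when $d=2,3$.*

**Proof.** In both cases $2^{\alpha_d}<R$. If the order exceeded $\alpha_d=1/2+1/(2s)$, Proposition 2.2 would put an interval to the right of $2^{\alpha_d}$ inside $Z_s$. This contradicts Proposition 2.1. □

**Theorem 4.2.** *There is a regular sequence $(U_l)$ with positive weights such that, for every $d\ge2$ and every problem (1),*

$$\varepsilon_n=O\bigl((\log K_n)^{3d-2}K_n^{-\alpha_d}\bigr).$$

*Almost every realization of (7) has this property.*

**Proof.** Fix a realization satisfying Proposition 3.1. By linear programming duality,

$$\rho(x,\xi)=\max_{m\le M}\pi_m^T(H\xi+Tx)\tag{11}$$

for finitely many fixed dual vectors $\pi_m$. So $\rho(x,\cdot)\in\Lambda\mathcal F_d(M)$, with $\Lambda$ and $M$ independent of $x$. Fixing all but $k$ coordinates gives a member of $\Lambda\mathcal F_k(M)$.

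Formula (5) has $O(n^{d-1})$ terms. By Proposition 3.1, each is $O(n^d2^{-\alpha_dn})$, uniformly in $x$. Now use $2^{-n}=O(n^{d-1}/K_n)$, $n=O(\log K_n)$ and $\alpha_d\le1$. □

In two dimensions no special choice of rule is needed.

**Theorem 4.3.** *Let $d=2$ and let $(U_l)$ be admissible. For every convex function $f$ on $\mathbb R^2$ with Lipschitz constant $\Lambda$,*

$$|(A_n-\lambda^2)f|\le C\Lambda(n+1)2^{-n},$$

*with $C$ independent of $f$. In particular, $\varepsilon_n=O((\log K_n)^2/K_n)$ for every problem (1).*

**Proof.** By mollification we may take $f$ smooth. By A2, $E_lg=\int_{\mathbb I}k_lg'$ for a kernel with $\|k_l\|_2\le C_02^{-l}$. Convexity gives $|\partial_{12}f|\le(\partial_{11}f\,\partial_{22}f)^{1/2}$. The Cauchy–Schwarz inequality yields

$$|(E_l\otimes E_m)f|\le\Bigl(\iint k_l(\xi_1)^2\,\partial_{22}f\Bigr)^{1/2}\Bigl(\iint k_m(\xi_2)^2\,\partial_{11}f\Bigr)^{1/2}\le2\Lambda C_0^2\,2^{-l-m},$$

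because $\int_{\mathbb I}\partial_{jj}f\,d\xi_j\le2\Lambda$. The two terms of (5) with $|u|=1$ are each at most $C_0\Lambda2^{-n}$. Summing the terms of (5) proves the first claim, and (11) gives the second. □

We turn to the optimal value of a problem whose data are all fixed.

**Theorem 4.4.** *Let $(U_l)$ be regular, $d\ge5$ and $s=\lfloor(d-1)/2\rfloor$. For a residual set of pairs $(b,\tau)$, the error on the single integrand (6) has order at most $\alpha_{d-1}$. Consequently, the optimal value of some fixed problem (1) converges with order at most $\alpha_{d-1}$.*

**Proof.** Here $\alpha_{d-1}=1/2+1/(2s)<1$. For each rational $\alpha\in(\alpha_{d-1},1)$, Propositions 2.1 and 2.3 show that the pairs with error $O(2^{-\alpha n})$ form a meagre set. Take the complement of the union of these sets.

For such a pair, use the recourse function $|S_s(\xi)+b\xi_{2s+1}-x|$ with $X=\{b\tau\}$. The error in the optimal value is then the quadrature error on $f_{b,\tau}$. □

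For odd $d$ we have $\alpha_{d-1}=\alpha_d$, so Theorem 4.2 shows that this bound is sharp.

## 5. Clenshaw–Curtis and Gauss–Legendre Grids

In this section $U_l$ is the Clenshaw–Curtis or Gauss–Legendre rule on $\mathbb I$ with $\kappa2^l+O(1)$ nodes, where $\kappa>0$ is fixed. A rule with one node is the midpoint rule.

We use three classical facts.

- The weights are positive; for Clenshaw–Curtis see [15].
- A positive rule that is exact to degree $m\ge1$ differs from $\lambda$ by $O(1/m)$ on every interval, by the Chebyshev–Markov–Stieltjes inequalities [16, Section I.5]. Together with Jackson's theorem, this gives A3.
- The Legendre polynomials satisfy
$$P_m(\cos\vartheta)=\Bigl(\frac{2}{\pi m\sin\vartheta}\Bigr)^{1/2}\cos\bigl((m+\tfrac12)\vartheta-\tfrac\pi4\bigr)+O(m^{-3/2}),$$
uniformly on compact subintervals of $(0,\pi)$ [17, Theorem 8.21.2].

Write a node of the $m$-point rule as $\tau=\frac12\cos\vartheta$. For Clenshaw–Curtis, $(m-1)\vartheta\in\pi\mathbb Z$. For Gauss–Legendre and $|\tau|\le\frac14$, we have $(m+\frac12)\vartheta\in\frac{3\pi}4+\pi\mathbb Z+O(1/m)$. Also $\vartheta=\frac\pi2-2\tau+O(|\tau|^3)$. Therefore, with $N=4\kappa2^L$, there is a number $\zeta_L$ of modulus 1 such that every node $\tau$ of $U_L$ satisfies

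$$|e^{\mathrm iN\tau}-\zeta_L|\le C\bigl(N^{-1}+|\tau|+N|\tau|^3\bigr).\tag{12}$$

For $|\tau|>\frac14$ this bound is trivial. It says that the nodes are almost equally spaced in a central window of width $N^{-1/3}$.

Fix a Schwartz function $\chi\ge0$ with $\int\chi=1$ and $\hat\chi\in C_c^\infty(-1,1)$.

**Lemma 5.1.** *Let $k_1,\dots,k_d$ be nonzero integers. There are $\eta>0$ and a sequence of levels $L\to\infty$ with the following property. Put*

$$N=4\kappa2^L,\qquad\delta=\eta N^{-1/3},\qquad\varphi_j(\tau)=\chi(\tau/\delta)e^{\mathrm ik_jN\tau}.$$

*For all but countably many $z\in(2^{1/3},2)$, each of the quantities $\delta^{-1}z^{-L}G_z\varphi_j$ has a nonzero limit along this sequence.*

**Proof.** Let $\chi_*(v)=(1+v^4)\chi(v)$. By A3,

$$U_l[\chi_*(\cdot/\delta)]\le C(\delta+2^{-l}),\qquad U_L[\chi(\cdot/\delta)]=\delta(1+o(1)).\tag{13}$$

By (12), at the nodes of $U_L$,

$$|e^{\mathrm ik_jN\tau}-\zeta_L^{k_j}|\le C(N^{-1}+\delta+\eta^3)\bigl(1+(\tau/\delta)^4\bigr).$$

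Positivity of the weights gives $|U_L\varphi_j|\ge\delta(1-C\eta^3-o(1))$, with $C$ independent of $\eta$. Integration by parts gives $\lambda\varphi_j=O(1/N)=o(\delta)$. Fix $\eta$ so small that $|E_L\varphi_j|\ge\delta/2$ for all $j$ and all large $L$.

For a given $j$, put $c_m=\delta^{-1}E_{L+m}\varphi_j$ for $m\ge-L$, and $c_m=0$ otherwise. For $m\ge0$, A3 and $\|\varphi_j'\|_1\le CN\delta$ give $|c_m|\le C2^{-m}$. For $-L\le m<0$, positivity and (13) give

$$|c_m|\le C\bigl(1+2^{|m|-2L/3}\bigr)\le C2^{|m|/3}.$$

Choose a sequence of levels along which every $c_m$ converges, for every $j$. Then $\sum_mc_mz^m$ converges to an analytic function $h_j$ on the annulus $2^{1/3}<|z|<2$. Its constant Laurent coefficient is nonzero, so $h_j$ has at most countably many zeros. By (4), $\delta^{-1}z^{-L}G_z\varphi_j\to(1-z)h_j(z)$. □

**Theorem 5.1.** *For the Clenshaw–Curtis and Gauss–Legendre sequences above, the following statements hold.*

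1. *Let $d\ge3$. For a residual set of $a\in\mathbb R^d$, the problem with $\rho(x,\xi)=|a\cdot\xi-x|$ and $X=\{x:|x|\le\|a\|_1/2\}$ has uniform order at most $\beta_d$.*
2. *For even $d\ge4$, the explicit problem (2) with $s=d/2$ has uniform order at most $\beta_d$.*
3. *For $d\ge5$ and $s=\lfloor(d-1)/2\rfloor$, Theorem 4.4 holds with $\beta_{2s}$ in place of $\alpha_{d-1}$.*

**Proof.** We begin with statements 2 and 3. Use Lemma 5.1 with all $k_j=1$. Then $\hat\varphi_1(t)=\delta\hat\chi(\delta(t-N))$ is supported in $|t|\le2N$ for large $L$. For $z\in Z_s$, Lemma 2.2 gives $|G_z\varphi_1|\le CN^{1/s}\delta^{1/(2s)}$.

Apart from countably many $z\in Z_s\cap(2^{1/3},2)$, it follows that

$$z^{2sL}\le CN^2\delta^{1-2s}\le C\,2^{(2s+5)L/3}$$

along the sequence, and hence $z\le2^{\beta_{2s}}$. Thus $Z_s\cap(2^{\beta_{2s}},2)$ is at most countable. Here $s\ge2$, so $\beta_{2s}<1$. Propositions 2.2 and 2.3 now give statements 2 and 3, exactly as in Theorems 4.1 and 4.4.

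For statement 1, put $\varepsilon_n(a)=\sup_{x\in\mathbb R}|e_n(a,x)|$. This equals the supremum over $X$, because $e_n(a,\cdot)$ is constant beyond either end of $X$. The function $\varepsilon_n(a)$ is continuous, and $\varepsilon_n(ta)=|t|\varepsilon_n(a)$. It suffices to show, for $\beta_d<\alpha<1$ and any $C_1$, that the closed set

$$\{a:\ \varepsilon_n(a)\le C_12^{-\alpha n}\text{ for all }n\}$$

has empty interior.

Suppose it does not. Its interior then contains a rational point with nonzero entries. By homogeneity, there are nonzero integers $k_1,\dots,k_d$ such that the bound holds, with a new constant, for all $a=(1,a')$ with $a'$ near $(k_2/k_1,\dots,k_d/k_1)$.

Take the corresponding $\varphi_j$ from Lemma 5.1 and a nonexceptional $z\in(2^{\beta_d},2^\alpha)$. Write $G_z\varphi_j=\int\hat\varphi_j(t_j)\gamma_z(t_j)\,dt_j$ and substitute $t_j=a_jt$, with $a_1=1$. This gives

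$$\prod_jG_z\varphi_j=\int_{\mathbb R^{d-1}}\int_{\mathbb R}\hat g_a(t)\prod_j\gamma_z(a_jt)\,dt\,da',\qquad \hat g_a(t)=|t|^{d-1}\delta^d\prod_j\hat\chi\bigl(\delta(a_jt-k_jN)\bigr).$$

The function $g_a$ vanishes unless $|a_j-k_j/k_1|\le C/(N\delta)$ for all $j$. Since $N\delta\to\infty$, Lemma 2.1 applies uniformly to all relevant $a$ once $L$ is large.

As a function of $v=\delta(t-k_1N)$, the product $t^2\hat g_a(t)$ is supported in $[-1,1]$. It is $O(N^{d+1}\delta^d)$, and so are its first two derivatives in $v$. Integrating by parts twice,

$$|g_a''(x)|\le CN^{d+1}\delta^{d-1}(1+|x|/\delta)^{-2},\qquad\text{so}\qquad\|g_a''\|_1\le CN^{d+1}\delta^d .$$

The norm $\|g_a\|_\infty\le CN^{d-1}\delta^{d-1}$ is of smaller order. Lemmas 5.1 and 2.1 therefore give

$$z^{dL}\delta^d\le C\Bigl|\prod_jG_z\varphi_j\Bigr|\le C(N\delta)^{1-d}N^{d+1}\delta^d=CN^2\delta .$$

Thus $z^{dL}\le C2^{(d+5)L/3}$ along the sequence, which contradicts $z>2^{\beta_d}$. □

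For comparison, consider Monte Carlo sampling on these problems. Its uniform error is at most the $L_1$ distance between the empirical and true distribution functions of $a\cdot\xi$. This distance has mean $O(K^{-1/2})$. Both sparse grid families can therefore have a lower order than Monte Carlo: for the uniform error when $d\ge11$, and for a single integrand or optimal value when $d\ge13$.

## 6. Conclusions

For uniform data and $d\ge4$, the best uniform order that an admissible sparse grid can guarantee on two-stage linear programs is exactly $\alpha_d$. The rate stated in [3] is correct for $d=2$. For $d=3$ it fails for Clenshaw–Curtis and Gauss–Legendre grids, but a stratified grid restores first order with a larger logarithmic factor. For $d\ge4$ it fails for every admissible grid.

We have not determined the best logarithmic factors, the best order for optimal values in even dimensions, or the exact worst-case order of the two polynomial families. The lower bounds concern the index set $|l|\le n$ with a common univariate sequence. They do not cover adaptive grids or grids that use different sequences in different coordinates.

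## Appendix A. Relation to the Barrier Argument

**The gap.** The argument of [3] smooths $\rho(x,\cdot)$ by a logarithmic barrier with parameter $\mu$. Its Theorem 2.2 asserts that the mixed Sobolev norms of the smoothed functions stay bounded as $\mu\to0$. This is deduced from almost everywhere convergence of their higher derivatives to zero, which does not control $L_2$ norms. If the norms did stay bounded, weak compactness would put $\rho(x,\cdot)$ in the mixed Sobolev space. That is false for $|\xi_1-\xi_2|$.

**The examples in the standard form.** The model in [3] has constraints $Qy=\xi+Tx$, with $\xi\in[0,1]^d$, full row rank, and strictly feasible recourse. Our examples can be put in this form.

Let $a$ have entries of both signs. This holds in (2) and (6), and it can be arranged in statement 1 of Theorem 5.1 because residual sets are dense. The polytope $[-a,a]+[-1,1]^d$, where $[-a,a]$ is a line segment, contains $0$ in its interior. It can therefore be written as $\{\pi:Q^T\pi\le\mathbf 1\}$. Since it is bounded, the columns of $Q$ positively span $\mathbb R^d$. So $Q$ has full row rank, and every system $Qy=h$ has a strictly positive solution. The dual is strictly feasible as well. By duality,

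$$\min\{\mathbf 1^Ty:\ Qy=h,\ y\ge0\}=|a\cdot h|+\|h\|_1 .$$

Take $h=\xi+x$, with $x$ in a box $[0,D]^d$. The recourse function becomes

$$|a\cdot\xi+a\cdot x|+\sum_j(\xi_j+x_j).$$

For large $D$, the offset $a\cdot x$ takes every value needed above. The linear term adds an error of $O(2^{-n})$ by A2, and so does not affect any bound on the order that is smaller than 1. Hence Theorem 4.1 for $d\ge4$, Theorem 4.4 and Theorem 5.1 all yield counterexamples within the model of [3].
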